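# A critical discount factor for approximate dynamic programming with correlated beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated Bayesian beliefs let approximate dynamic programming (ADP) learn about many states from one observation. We ask whether this mechanism remains stable when the state space is continuous and is never discretized. We study discounted problems on a torus, with bounded rewards and an option to retire, explored by adaptive policies whose sampling densities are uniformly Lipschitz and bounded away from zero. For Matérn and similar priors, we identify an explicit critical discount factor. Below it, the estimates are almost surely bounded in every problem. Above it, there is a problem with finitely many actions and Lipschitz dynamics in which they are almost surely unbounded under every such policy. The critical value is about 0.935 for the Matérn-3/2 prior in one dimension. For the squared exponential prior under uniform sampling, it is zero. By contrast, a Gaussian prior built on hierarchical aggregation learns every continuous value function at every discount factor.

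## 1 Introduction

Approximate dynamic programming (ADP) estimates a value function from simulated observations, each computed from the current estimate (Powell, 2011). In a large problem, each observation has to inform many states. A Gaussian prior on the value function is an appealing way to arrange this, since it also supplies the uncertainty that guides exploration (Dearden et al., 1998; Engel et al., 2005).

Ryzhov et al. (2015) develop this idea into a complete algorithm. Each Bellman observation is treated as an unbiased measurement, absorbed by a conjugate update, and never revised. They suggest a squared exponential covariance for continuous states, but discretize the state space for computation and analysis. Chen & Ryzhov (2020) later developed a consistency theory for finite-dimensional approximate Bayesian models of this kind. The update itself does not need a grid, however. Suppose that we remove the grid and explore the whole space thoroughly. Do the estimates even stay bounded?

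Existing theory does not settle this question. The classical examples of divergence (Baird, 1995; Boyan & Moore, 1995; Tsitsiklis & Van Roy, 1996) use a fixed architecture or a fixed set of sample points, whereas the resolution of a Gaussian posterior improves without limit. Methods with nonnegative averaging weights are stable (Gordon, 1995; Ormoneit & Sen, 2002), but posterior weights can be negative. Chowdhary et al. (2014) give sufficient conditions on the hyperparameters of batch Gaussian process Q-learning, with an online extension. Yeh et al. (2023) and Bloor et al. (2026) obtain guarantees by assuming that the dynamics are compatible with the Hilbert space of the kernel.

Our starting point is the equivalent kernel of a Gaussian posterior (Silverman, 1984; Sollich & Williams, 2005), which Yang et al. (2017) analyze in the supremum norm for independent data. Its \(L^1\) norm, the Lebesgue constant, measures how much regression can amplify an error. Maran et al. (2024) and Maran & Szepesvári (2026) use such norms to obtain upper bounds in finite-horizon and bandit problems. It is also known that maximization turns approximation error into upward bias (Thrun & Schwartz, 1993). These facts suggest instability but do not imply it. The error pattern that the posterior amplifies changes as data accumulate, while the problem stays fixed. To our knowledge, no exact stability boundary has been published for this setting.

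We make four contributions, all for problems on a torus with bounded rewards and an option to retire. 1) For priors with polynomially decaying spectra, we find the exact critical discount factor, \(2/(1+\kappa)\), where \(\kappa\) is the \(L^1\) norm of an explicit kernel. It is the same for all exploration policies with uniformly Lipschitz sampling densities bounded away from zero, and it is already sharp for finite action sets and Lipschitz dynamics. 2) Under uniform sampling, we show that the critical value of the squared exponential prior is zero. 3) Also under uniform sampling, we determine the worst-case exponent of divergence. 4) We prove that a hierarchical prior learns every continuous value function at every discount factor.

Section 2 presents the model and its equivalent kernel. Section 3 derives the critical discount factor. Section 4 extends the analysis to consistency and growth rates, and Section 5 evaluates the critical value for common priors.

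## 2 Main concepts: beliefs, priors and equivalent kernels

We write \(\|\cdot\|\) for the supremum norm and \(e_1\) for the first coordinate vector. The symbol \(\lesssim\) hides deterministic constants. In almost sure (a.s.) statements, the constant in \(O(\cdot)\) may depend on the sample path.

### 2.1 ADP on a continuous state space

Post-decision states lie in the torus \(\mathbb T=\mathbb R^d/\mathbb Z^d\). From \(x\in\mathbb T\), the system moves to a pre-decision state \(S\sim P(\cdot\mid x)\). We may then retire with reward \(R(S)\ge0\), or take an action \(a\), collect \(C(S,a)\), and move to \(S^M(S,a)\in\mathbb T\). Both reward functions are bounded. The case \(R=0\) is Assumption 3.3 of Ryzhov et al. (2015). For \(\gamma\in(0,1)\), let
\[
U(S;v)=\max\Big\{R(S),\ \sup_a\big[C(S,a)+\gamma v(S^M(S,a))\big]\Big\}.
\]
We assume that the suprema we use are measurable. The value function \(V\) is the unique bounded solution of \(V(x)=\int U(S;V)P(dS\mid x)\).

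We begin with mean \(\bar V^0=0\) and covariance function \(\Sigma^0\). In iteration \(n\), we choose \(x^n\in\mathbb T\), simulate \(S^n\sim P(\cdot\mid x^n)\), and observe \(\hat v^n=U(S^n;\bar V^{n-1})\). Given a parameter \(\sigma^2>0\), the update is
\[
\bar V^n(z)=\bar V^{n-1}(z)+\frac{\hat v^n-\bar V^{n-1}(x^n)}{\sigma^2+\Sigma^{n-1}(x^n,x^n)}\Sigma^{n-1}(z,x^n),
\]
\[
\Sigma^n(z,y)=\Sigma^{n-1}(z,y)-\frac{\Sigma^{n-1}(z,x^n)\Sigma^{n-1}(x^n,y)}{\sigma^2+\Sigma^{n-1}(x^n,x^n)}.
\]
These are equations (6)–(7) of Ryzhov et al. (2015). Algebraically, \(\bar V^n\) is the Gaussian process regression of the observations on their locations (Rasmussen & Williams, 2006). Thus
\[
\sigma^2\bar V^n(z)=\sum_{i\le n}\Sigma^0(z,x^i)\big(\hat v^i-\bar V^n(x^i)\big), \tag{1}
\]
and the vector of residuals has Euclidean norm at most that of \((\hat v^i)_{i\le n}\).

### 2.2 Priors and exploration policies

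A stationary covariance on \(\mathbb R^d\) with Fourier transform \(F\) has the periodization \(\Sigma^0(z,x)=\sum_{k\in\mathbb Z^d}F(k)e^{2\pi ik\cdot(z-x)}\).

**Assumption 2.1.** The prior is of one of the following types.

1. *Power-law prior of order \(s>d\).* It is a periodization with \(F\) smooth, positive and radial, \(|\xi|^sF(\xi)\to F_\infty\in(0,\infty)\) as \(|\xi|\to\infty\), and \(|\partial^\beta F(\xi)|\lesssim(1+|\xi|)^{-s-|\beta|}\) for each multi-index \(\beta\).
2. *Squared exponential prior.* It is the periodization of a positive multiple of \(e^{-\alpha|z-x|^2}\), where \(\alpha>0\).
3. *Hierarchical prior of order \(s>d\).* It is \(\Sigma^0(z,x)=\sum_{j\ge0}2^{-(s-d)j}1\{z\sim_jx\}\), where \(z\sim_jx\) means that the two states share a dyadic cube of side \(2^{-j}\).

The Matérn-\(\nu\) prior is of the first type, with \(s=d+2\nu\). So is \(e^{-\alpha|z-x|^p}\) for \(0<p<2\), with \(s=d+p\). Indeed, its transform \(F_d\) is a stable density, asymptotic to a positive multiple of \(|\xi|^{-d-p}\) (Blumenthal & Getoor, 1960), and the radial identity \(F_d'(r)=-2\pi rF_{d+2}(r)\) gives the derivative bounds. The third type is a fully Bayesian counterpart of hierarchical aggregation (George et al., 2008). It does not use the estimated bias weights of that method.

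**Assumption 2.2.** Given the past, \(x^n\) has a density \(p_n\). For some constant \(\Lambda\), every \(p_n\) is \(\Lambda\)-Lipschitz and satisfies \(1/\Lambda\le p_n\le\Lambda\). With the squared exponential prior, we require uniform sampling, \(p_n\equiv1\).

This is an offline setting, in which the simulator can be started anywhere. With priors of types 1 and 3, we may pick a target by any rule, such as a value of information calculation, perturb it by noise with a fixed Lipschitz density, and mix the result with uniform sampling. Both assumptions are in force throughout the paper.

### 2.3 The equivalent kernel

For a sample size \(\tau>0\), put \(\lambda=\sigma^2/\tau\). The equivalent kernel is the bounded solution \(g_\tau\) of
\[
\lambda g_\tau(z,x)+\int\Sigma^0(z,y)g_\tau(y,x)\,dy=\Sigma^0(z,x). \tag{2}
\]
Let \(G_\tau\) be its integral operator, acting on functions or measures, and use \(\Sigma^0\) in the same way. Since \(\Sigma^0\) is positive semidefinite, \(\lambda+\Sigma^0\) is injective on bounded functions. For stationary priors, \(G_\tau\) has Fourier multiplier \(F(k)/(F(k)+\lambda)\).

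For a power-law prior, define
\[
K(u)=\int_{\mathbb R^d}\frac{e^{2\pi iu\cdot\xi}}{1+|\xi|^s}\,d\xi,\qquad
\kappa=\int|K|,\qquad \kappa_+=\int K^+=\frac{1+\kappa}2 .
\]
The last equality holds because \(\int K=1\). Set \(\kappa=\kappa_+=\infty\) for the squared exponential prior, and \(\kappa=\kappa_+=1\) for the hierarchical prior. The *critical discount factor* is
\[
\gamma^*=1/\kappa_+ .
\]

Fix \(b=(1/s+1/d)/2\), or \(b=1/(2d)\) for the squared exponential prior. Let \(\mathcal Q_n\) be the partition of \(\mathbb T\) into dyadic cubes of side \(r_n\in(n^{-b}/2,n^{-b}]\). With \(\tau\) ranging over \([n/\Lambda,\Lambda n]\), define
\[
L_n=\sup_{\tau,z}\int|g_\tau(z,x)|\,dx,\qquad L_n^+=\sup_{\tau,z}\int g_\tau(z,x)^+dx,
\]
\[
\omega_n=\sup_{\tau,\,Q\in\mathcal Q_n}\sum_{Q'\in\mathcal Q_n}|Q'|\operatorname*{osc}_{Q\times Q'}g_\tau,\qquad
\iota_n=\sup_{\tau,z}\int|g_\tau(z,x)|\,|x-z|\,dx .
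\]

**Proposition 2.1.** The following hold for some \(c>0\) depending only on \(d\), \(s\) and the type of prior.

1. We have \(G_\tau1=1-O(1/\tau)\), \(L_n=O(\log^dn)\) and \(\omega_n=O(n^{-c})\).
2. For power-law and hierarchical priors, \(\limsup L_n\le\kappa\), \(\limsup L_n^+\le\kappa_+\) and \(\iota_n=O(n^{-c})\).
3. For a power-law prior, let \(h=h(\tau)=(\lambda/F_\infty)^{1/s}\). Then \(G_\tau\varphi(z)=\int_{\mathbb R^d}K_h(u)\varphi(z+hu)\,du\), where \(K_h\to K\) pointwise as \(h\to0\). For \(h\le1\) and \(r\in\{1,2\}\) with \(r<s\), we have \(|K_h(u)|\lesssim(1+|u|)^{-d-r}\).
4. For the squared exponential prior and large \(\tau\), define \(h=h(\tau)\) by \(F(e_1/h)=\lambda\), so that \(h\asymp(\log\tau)^{-1/2}\). If \(\varphi\) depends only on \(x_1\), then
\[
G_\tau\varphi=\sum_{|N-1/h|\le2}w_N\Pi_N\varphi+O(h^4\|\varphi\|_{L^1}).
\]
Here the weights \(w_N\ge0\) have sum tending to 1, and \(\Pi_N\) is convolution with the Dirichlet kernel \(\mathcal D_N(u)=\sin((2N+1)\pi u)/\sin(\pi u)\).

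**Proof:** For a power-law prior, let \(\psi_h(\xi)=\lambda/F(\xi/h)\), and let \(K_h\) be the inverse Fourier transform of \((1+\psi_h)^{-1}\). With \(t=h+|\xi|\), we have \(\psi_h\asymp t^s\) and \(|\partial^\beta\psi_h|\lesssim t^{s-|\beta|}\). Also \(\psi_h\to|\xi|^s\), so \(K_h\to K\) by dominated convergence. For \(|\beta|=d+r\), the chain rule gives
\[
|\partial^\beta(1+\psi_h)^{-1}|\lesssim t^{-d-r}\min(t^s,t^{-s}).
\]
The integral of this bound is uniformly finite when \(r<s\), which proves the decay of \(K_h\). Poisson summation gives the representation in statement 3. Statement 2 follows by dominated convergence, with \(\iota_n\lesssim h\log(1/h)\) for small \(h\).

For \(0<\theta<\min(1,s-d)\), the integrals \(\int|\xi|^\theta(1+\psi_h)^{-1}d\xi\) are bounded, so the \(K_h\) are uniformly \(\theta\)-Hölder. Consequently,
\[
\omega_n\lesssim\int\min\{(r_n/h)^\theta,(1+|u|)^{-d-1}\}\,du\lesssim(r_n/h)^{\theta/(d+1)}.
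\]
This is a negative power of \(n\), since \(h\asymp n^{-1/s}\) and \(b>1/s\).

For the squared exponential prior, the multiplier is \(m(|k|)\), where \(m(t)=(1+e^{\alpha'(t^2-h^{-2})})^{-1}\) and \(\alpha'=\pi^2/\alpha\). Summing the Fourier series gives \(|g_\tau|\lesssim h^{-d}\) and \(|\nabla g_\tau|\lesssim h^{-d-1}\), which bounds \(L_n\) and \(\omega_n\). On functions of \(x_1\), we have \(G_\tau=\sum_{N\ge0}w_N\Pi_N\) with \(w_N=m(N)-m(N+1)\). The indices \(N<1/h-2\) have total weight at most \(e^{-\alpha'/h}\), while \(w_N\le e^{-\alpha'(N-1/h)/h}\) for \(N>1/h+2\). Statement 4 follows from \(|\mathcal D_N|\le2N+1\).

For the hierarchical prior, let \(E_j\) average over cubes of side \(2^{-j}\), so that \(\Sigma^0=\sum_j2^{-sj}E_j\). Put \(\mu_j=\sum_{i\ge j}2^{-si}\) and \(m_j=\mu_j/(\mu_j+\lambda)\). Since \(E_iE_j=E_{\min(i,j)}\), equation (2) is solved by the uniformly convergent series
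\[
g_\tau(z,x)=\sum_j(m_j-m_{j+1})2^{jd}1\{z\sim_jx\}.
\]
This kernel is nonnegative and has mass \(m_0\le1\). Only levels finer than \(\mathcal Q_n\) contribute to \(\omega_n\), and only when \(Q'=Q\). Since \(m_j\lesssim n2^{-sj}\), we get \(\omega_n\lesssim nr_n^s\le n^{1-bs}\). Splitting the series at any level \(J\) gives \(\iota_n\lesssim2^{sJ}/n+2^{-J}\), whence \(\iota_n\lesssim n^{-1/(s+1)}\).

In every case, \(G_\tau1=\mu/(\mu+\lambda)\), where \(\mu=\int\Sigma^0(z,x)\,dx>0\). \(\square\)

## 3 Asymptotic analysis of the Bayesian update

The main result of this section is that \(\gamma^*\) separates stability from instability. We first show that \(\bar V^n\) is close to a smoothed average of all past Bellman updates. Since we do not yet know that these updates are bounded, the error must be measured relative to their size. Define
\[
f_i(x)=\int U(S;\bar V^{i-1})P(dS\mid x),\qquad B_n=1+\max_{i\le n}\sup_SU(S;\bar V^{i-1}),
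\]
\[
\tau_n(z)=\sum_{i\le n}p_i(z),\qquad \bar f_n^z=\sum_{i\le n}\frac{p_i(z)}{\tau_n(z)}f_i .
\]
Note that \(B_n\) is known before iteration \(n\). The option to retire ensures that \(0\le\bar f_n^z\le B_n\).

**Proposition 3.1.** There is \(c>0\), depending only on \(d\), \(s\) and the type of prior, such that a.s., for all large \(n\),
\[
\sup_z\big|\bar V^n(z)-G_{\tau_n(z)}\bar f_n^z(z)\big|\le n^{-c}B_n .
\]

**Proof:** Equation (1) and the bound on the residuals give \(\|\bar V^n\|\lesssim nB_n\). Hence \(B_{n+1}\lesssim nB_n\), and \(B_n\le2^{n^2}\) for large \(n\). For \(Q\in\mathcal Q_n\) and \(l=0,\dots,n^2\), consider
\[
\sum_{i\le n}\Big(1_Q(x^i)-\int_Qp_i\Big),\qquad
2^{-l}\sum_{i\le n}1\{B_i\le2^l\}\Big(\hat v^i1_Q(x^i)-\int_Qp_if_i\Big). \tag{3}
\]
These are martingale sums with increments bounded by 1 and total conditional variance at most \(v=\Lambda n|Q|\). By the inequality of Freedman (1975), such a sum exceeds \(t\) in absolute value with probability at most \(2\exp\{-t^2/(2v+2t/3)\}\). Take \(t=\eta_nn|Q|\), where \(\eta_n=n^{-(1-bd)/3}\). There are polynomially many sums, and \(\eta_n^2n|Q|\) grows as a power of \(n\). By Borel–Cantelli, a.s. all of them are eventually at most \(\eta_nn|Q|\) in absolute value. We use the smallest \(l\) with \(2^l\ge B_n\).

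For a signed measure \(m\), let \([m]=\max_{Q\in\mathcal Q_n}|m(Q)|/|Q|\). Replacing \(g_\tau(z,\cdot)\) by its average on each cube gives the first of the bounds
\[
\|G_\tau m\|\le L_n[m]+\omega_n[\,|m|\,],\qquad
\operatorname*{osc}_QG_\tau m\le\omega_n[\,|m|\,]. \tag{4}
\]
The second follows from the definition of \(\omega_n\).

Fix \(z\), and write \(\tau=\tau_n(z)\) and \(Y=B_n+\|\bar V^n\|\). Define the measures
\[
\mu=\frac1\tau\sum_{i\le n}\delta_{x^i},\quad
\nu=\frac1\tau\sum_{i\le n}\hat v^i\delta_{x^i},\quad
\mu'=\frac1\tau\sum_{i\le n}p_i\,dx,\quad
\nu'=\frac1\tau\sum_{i\le n}p_if_i\,dx .
\]
The bounds on (3) give \([\mu-\mu']\lesssim\eta_n\) and \([\nu-\nu']\lesssim\eta_nB_n\), uniformly in \(z\). Put \(m=\nu-\bar V^n(\mu-dx)\). Equation (1) reads \((\lambda+\Sigma^0)\bar V^n=\Sigma^0m\), so \(\bar V^n=G_\tau m\) everywhere. Since \([\,|m|\,]\lesssim Y\), (4) yields \(\operatorname{osc}_Q\bar V^n\lesssim\omega_nY\) for every \(Q\).

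Now let \(m'=(\nu-\nu')-\bar V^n(\mu-\mu')\). The oscillation bound gives \([m']\lesssim(\eta_n+\omega_n)Y\), and \([\,|m'|\,]\lesssim Y\). By the Lipschitz condition, the remaining measure
\[
m-m'-\bar f_n^z\,dx=(\nu'-\bar f_n^z\,dx)-\bar V^n(\mu'-dx)
\]
has density \(\lesssim|x-z|Y\) in absolute value. It vanishes under uniform sampling. Therefore
\[
|\bar V^n(z)-G_\tau\bar f_n^z(z)|\lesssim\big((1+L_n)(\eta_n+\omega_n)+\iota_n\big)Y,
\]
with \(\iota_n\) omitted under uniform sampling. By Proposition 2.1, the coefficient of \(Y\) decays as a power of \(n\). Since \(|G_\tau\bar f_n^z|\le L_nB_n\), taking the supremum over \(z\) gives \(Y\le2(1+L_n)B_n\) for large \(n\). Substituting this bound completes the proof. \(\square\)

Because observations are nonnegative, only the positive part of the kernel can push the estimates upward. This gives the stable half of the result.

**Proposition 3.2.** Suppose that the prior is power-law or hierarchical. If \(\gamma\kappa_+<1\), then \(B_n\) and \(\|\bar V^n\|\) are a.s. bounded. Under uniform sampling, both are a.s. \(O(n^\eta)\) for every \(\eta>\max(0,\gamma\kappa_+-1)\).

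**Proof:** By Propositions 2.1 and 3.1, \(\|\bar V^n\|=O(B_n)\). Moreover, for a constant \(c_0\) determined by the rewards,
\[
B_{n+1}\le\max\Big\{B_n,\ c_0+\gamma\kappa_+\sup_z\|\bar f_n^z\|+o(1)B_n\Big\}. \tag{5}
\]
For the first claim, set \(\eta=0\). In either case, if \(B_i\le Ai^\eta\) for all \(i\le n\), then \(\|\bar f_n^z\|\le An^\eta(1+o(1))/(1+\eta)\). Since \(\gamma\kappa_+<1+\eta\), there are \(\delta>0\) and \(n_0\), independent of \(A\), such that the second entry of (5) is at most \(c_0+(1-\delta)An^\eta\) for \(n\ge n_0\). Induction with \(A=\max(B_{n_0},c_0/\delta)\) proves both claims. \(\square\)

For the unstable half, we place a bump at each of a geometric sequence of scales. Given \(q\in(0,1)\), a smooth compactly supported function \(\chi\) with \(0\le\chi\le1\), and a large number \(D\), define
\[
\ell_j=q^j,\qquad z_j=D\ell_je_1,\qquad \chi_j(x)=\chi\big((x-z_j)/\ell_j\big),\qquad j\ge j_0 .
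\]
For the squared exponential prior, \(\chi\) is instead a compactly supported function of the first coordinate alone. The supports are disjoint for large \(D\). We then take \(j_0\) large enough that they lie in \(\{0<x_1<1/4\}\). Let
\[
W_k=\max(q^{3k/2},q^{-k/2}),\qquad k\in\mathbb Z .
\]
The next result says that the bump at the current resolution is amplified, while the others have little influence.

**Proposition 3.3.** Let \(1<M<\kappa_+\). There are \(q\) and \(\chi\) such that, for each \(\varepsilon>0\), some \(D\) has the following property. For all large \(\tau\) and all \(j\) with \(q^2\le h(\tau)/\ell_j\le q^{-1}\),
\[
G_\tau\chi_j(z_j)\ge M,\qquad
\sum_{i\ne j}W_{i-j}|G_\tau\chi_i(z_j)|\le\varepsilon,\qquad
\sum_iW_{i-j}|G_\tau\chi_i(0)|\le\varepsilon .
\]

**Proof:** Since \(\kappa_+>1\), the prior is not hierarchical. For the squared exponential prior, set \(K(u)=\sin(2\pi u)/(\pi u)\) on \(\mathbb R\), so that again \(\int K^+=\kappa_+\). Choose \(\chi\) with \(\int K\chi>M\). Then choose \(q\) so close to 1 that \(\int K(u)\chi(tu)\,du>M\) for all \(t\in[q^2,q^{-1}]\). By statements 3 and 4 of Proposition 2.1,
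\[
G_\tau\chi_j(z_j)=\int K(u)\chi(uh/\ell_j)\,du+o(1),
\]
which proves the first inequality.

Consider a term \(G_\tau\chi_i(z)\) in either sum, and put \(t=q^{i-j}\asymp\ell_i/h\). For large \(D\), the distance from \(z\) to the support of \(\chi_i\) is at least \((1-q)D\ell_i/2\). We claim that, for large \(\tau\) and with a constant independent of \(D\),
\[
|G_\tau\chi_i(z)|\lesssim\min(t,\ D^{-1}t^{-2}). \tag{6}
\]

For a power-law prior, \(\kappa_+>1\) forces \(s>2\) by Proposition 5.1, whose proof is independent of this section. The kernel bound with \(r=2\) gives \(|G_\tau\chi_i(z)|\lesssim t^d(1+Dt)^{-d-2}\), which implies (6).

For the squared exponential prior, take \(|N-1/h|\le2\). The bound \(|\mathcal D_N|\le2N+1\) gives \(|\Pi_N\chi_i(z)|\lesssim t\). As a function of one variable, \(\chi_i(x)/\sin\pi(z-x)\) has a second derivative of \(L^1\) norm \(\lesssim D^{-1}\ell_i^{-2}\). Two integrations by parts thus give \(|\Pi_N\chi_i(z)|\lesssim D^{-1}t^{-2}\). The remainder in Proposition 2.1 is \(O(h^5t)\), which satisfies (6) for large \(\tau\) because \(t\lesssim1/h\).

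After multiplication by \(W_{i-j}\), the right side of (6) is at most \(\min(t^{1/2},t^{-1/2})\), which is summable over \(t\in q^{\mathbb Z}\). Each term tends to zero as \(D\to\infty\), so dominated convergence finishes the proof. \(\square\)

We can now state the main result. We say that a problem has *Lipschitz dynamics* if \(S^M(\cdot,a)\) is Lipschitz for each \(a\) and \(x\mapsto P(\cdot\mid x)\) is Lipschitz in the Wasserstein-1 distance. In the construction below, the actions let each bump inherit the overestimate of slightly coarser bumps. The random transitions mix neighbouring scales, so that no distant bump can overwhelm the current one.

**Theorem 3.1.** Suppose that Assumptions 2.1 and 2.2 hold.

1. If \(\gamma<\gamma^*\), then \(\sup_n\|\bar V^n\|<\infty\) a.s. in every problem.
2. If \(\gamma^*<\gamma<1\), there is a problem with finitely many actions, Lipschitz dynamics, and Hölder continuous rewards and value function, such that
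\[
\limsup_{n\to\infty}\ \sup_z\bar V^n(z)=\infty\quad\text{a.s.}
\]
under every exploration policy allowed by Assumption 2.2. For the squared exponential prior, the rewards and value function can be taken Lipschitz, with three actions besides retirement.

**Proof:** The first statement is Proposition 3.2. We prove the second in four steps.

*Constants.* Choose \(M'<M<\kappa_+\) and \(\eta\in(0,1)\) with \(\Theta=\gamma M'(1-\eta)^2>1\). Take \(q\) and \(\chi\) from Proposition 3.3. Define a distribution on \(\mathbb Z\) by \(\pi_0=1-\eta\) and \(\pi_k\propto1/W_k\) for \(k\ne0\). Then \(\sum_k\pi_kq^k<\infty\). Since \(W_k\le W_{k-m}W_m\), there is \(H\ge1\) such that
\[
\pi_{k-m}\le HW_m\pi_k\qquad\text{for all }k,m. \tag{7}
\]
Choose \(D\) for \(\varepsilon=(M-M')/(2H)\), and set \(z_i=0\) for \(i<j_0\).

Choose an integer \(J\ge1\) such that \(h(\eta\tau/2)\le q^{-J}h(\tau)\) for large \(\tau\). For a power-law prior, fix \(0<\theta<\min(1,cs)\), with \(c\) as in Proposition 3.1. For the squared exponential prior, take \(J=1\) and \(\theta=1\).

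*The problem.* A pre-decision state is a pair \(S=(x,\zeta)\in\mathbb T\times[0,1/4]e_1\). From the post-decision state \(x\), we move to \((x,z_{j+k})\) with probability \(\chi_j(x)\pi_k\), and to \((x,0)\) with the remaining probability. The actions are \(a\in\{0,1,q^{-1},\dots,q^{-J}\}\), and \(S^M(S,a)=a\zeta\) modulo \(\mathbb Z^d\). Define
\[
V=\sum_{j\ge j_0}\ell_j^\theta\chi_j,\qquad R(S)=V(x),\qquad C(S,a)=V(x)-\gamma V(a\zeta).
\]
Then \(U(S;V)=V(x)\), so \(V\) is the value function. It is \(\theta\)-Hölder because the summands have disjoint supports and bounded Hölder constants.

For a 1-Lipschitz function \(\varphi\), we have \(\mathbb E[\varphi(\zeta)\mid x]=\varphi(0)+\sum_jc_j\chi_j(x)\), where \(|c_j|\le D\ell_j\sum_k\pi_kq^k\). This is Lipschitz in \(x\), uniformly in \(\varphi\). By Kantorovich duality, the dynamics are Lipschitz.

*Amplification at one scale.* Put \(\mathcal E_n=\bar V^n-V\) and \(u_{n+1}(\zeta)=\gamma\max_a\mathcal E_n(a\zeta)^+\). Then
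\[
U(S;\bar V^n)=V(x)+u_{n+1}(\zeta),\qquad u_{n+1}(\zeta)\ge u_{n+1}(0)=\gamma\mathcal E_n(0)^+ .
\]
Write \(\tau_n=\tau_n(0)\), \(\bar u_n=\sum_{i\le n}p_i(0)u_i/\tau_n\) and \(\Delta_n^i=\bar u_n(z_i)-\bar u_n(0)\ge0\). From the transition law,
\[
\bar f_n^0=\bar u_n(0)+\sum_{i\ge j_0}A_n^i\chi_i,\qquad
A_n^i=\ell_i^\theta+\sum_k\pi_k\Delta_n^{i+k}.
\]
Inequality (7) and the bound \(q^{\theta m}\le W_m\) give
\[
0\le A_n^i\le HW_{i-j}A_n^j\qquad\text{for all }i,j\ge j_0. \tag{8}
\]

Suppose that \(B_n\) is bounded on a sample path where Proposition 3.1 holds. Define \(j=j(n)\) by \(\ell_{j+1}<h(\tau_n)\le\ell_j\). Assumption 2.2 gives \(p_i(z_j)/p_i(0)=1+O(\ell_j)\), uniformly in \(i\). Hence Proposition 3.3 applies to both \(\tau_n\) and \(\tau_n(z_j)\) for large \(n\). It also follows that \(\|\bar f_n^{z_j}-\bar f_n^0\|=O(\ell_j)\), and this difference is zero under uniform sampling.

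By our choice of \(\theta\), the effect of this difference, the error in Proposition 3.1, and \(1-G_\tau1\) are all \(o(\ell_j^\theta)\). Proposition 3.3 and (8) therefore give
\[
\bar V^n(z_j)\ge\bar u_n(0)+(M-H\varepsilon)A_n^j-o(\ell_j^\theta),\qquad
\bar V^n(0)^+\le\bar u_n(0)+H\varepsilon A_n^j+o(\ell_j^\theta).
\]
Let \(v_n=\mathcal E_n(z_{j(n)})-\mathcal E_n(0)^+\). Recall that \(V(0)=0\), \(V(z_j)\le\ell_j^\theta\) and \(M'>1\). Subtracting the two bounds, we obtain, for large \(n\),
\[
v_n\ge M'A_n^j-\ell_j^\theta-o(\ell_j^\theta)>M'(1-\eta)\Delta_n^j\ge0. \tag{9}
\]

*Transfer between scales.* Let \(I_n=\{m<n:\tau_m\ge\eta\tau_n/2\}\), and note that \(\min I_n\to\infty\). For large \(n\) and \(m\in I_n\), we have \(j(n)-J\le j(m)\le j(n)\). Some action thus leads from \(\zeta=z_{j(n)}\) to \(z_{j(m)}\), and
\[
u_{m+1}(z_{j(n)})-u_{m+1}(0)\ge\gamma v_m .
\]
These terms have total weight at least \(1-\eta\) in \(\Delta_n^{j(n)}\), and all other terms are nonnegative. By (9), for all large \(n\),
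\[
v_n>0\qquad\text{and}\qquad v_n\ge\Theta\min_{m\in I_n}v_m .
\]
Induction shows that \(v_n\) is eventually bounded away from zero. Then \(\liminf v_n\ge\Theta\liminf v_n\) forces \(v_n\to\infty\). This is a contradiction, since \(\gamma v_n\le u_{n+1}(z_{j(n)})\le B_{n+1}\).

We conclude that \(B_n\to\infty\) a.s. Because rewards are bounded, \(\sup_z\bar V^n(z)\) is unbounded above. \(\square\)

Truncating the observations keeps them bounded, but it does not restore consistency.

**Corollary 3.1.** In the problem of Theorem 3.1(2), replace \(\hat v^n\) by \(\min(\hat v^n,v_{\max})\), where \(v_{\max}>\|V\|\). Then \(\|\bar V^n-V\|\to0\) with probability zero.

**Proof:** The proof of Proposition 3.1 applies to truncated observations. On a path where \(\bar V^n\to V\) uniformly, truncation changes only finitely many \(f_i\). It thus changes \(G_\tau\bar f_n^z\) by \(O(L_n/n)=o(\ell_{j(n)}^\theta)\). The preceding argument again gives \(v_n\to\infty\), a contradiction. \(\square\)

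The intuition is that more data make an overshoot narrower without making it lower. The maximum over actions finds the overshoot and records it as a new observation, which is amplified again at the next scale. The noise parameter, prior variance and length scale only change the time at which each scale is reached, so they do not appear in \(\gamma^*\).

All actions in our example are optimal, which isolates the estimation error. That error can also affect decisions. Add an initial state where we may retire for nothing, or pay a fixed fee to move anywhere. However large the fee, the greedy policy of \(\bar V^n\) pays it for infinitely many \(n\).

## 4 Extensions to consistency and growth rates

### 4.1 Consistency

The problem in Theorem 3.1 has transitions that are continuous in the Wasserstein distance, but not in total variation. For power-law priors, this distinction is essential.

**Theorem 4.1.** Suppose that the prior is power-law or hierarchical. Then \(\|\bar V^n-V\|\to0\) a.s. under either of the following conditions:

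1. \(V\) is continuous and \(\gamma\kappa<1\).
2. The map \(x\mapsto P(\cdot\mid x)\) is continuous in total variation.

In particular, the hierarchical prior learns every continuous value function, in every dimension and for every \(\gamma<1\).

**Proof:** Let \(\ell=\limsup\|\bar V^n-V\|\). We have \(\|f_i-V\|\le\gamma\|\bar V^{i-1}-V\|\), and the weights in \(\bar f_n^z\) are at most \(\Lambda^2/n\). Hence
\[
\limsup_n\sup_z\|\bar f_n^z-V\|\le\gamma\ell. \tag{10}
\]
By Proposition 2.1, \(L_n\) is bounded, \(\iota_n\to0\) and \(G_\tau1\to1\). Thus \(\|G_\tau\varphi-\varphi\|\to0\), uniformly over any bounded equicontinuous family of functions \(\varphi\).

Under the first condition, \(\gamma\kappa_+<1\), so \(B_n\) is bounded and \(\ell<\infty\). Proposition 3.1 and (10) give \(\ell\le\kappa\gamma\ell\), whence \(\ell=0\).

Under the second condition, the functions \(\bar f_n^z/B_n\) form a bounded equicontinuous family. Therefore \(\bar V^n(z)=\bar f_n^z(z)+o(B_n)\), uniformly in \(z\). Inequality (5) now holds with \(\kappa_+\) replaced by 1, so \(B_n\) is bounded. Then (10) gives \(\ell\le\gamma\ell<\infty\). \(\square\)

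### 4.2 Rate of divergence

If we allow a continuum of actions, a much simpler problem diverges. In the *survival problem*, choosing the operating point \(x\) lets the system survive with probability \(\rho(x)\). If it survives, we earn 1 and either retire or choose any new operating point. If it fails, we must retire with nothing. The value function is \(\rho/(1-\gamma\sup\rho)\).

**Proposition 4.1.** Under uniform sampling, let \(M_n=\sup_zG_n\rho(z)\) and \(M=\liminf M_n\). If \(\gamma M>1\), then a.s.
\[
\liminf_{n\to\infty}\frac{\log\int\bar V^n}{\log n}\ge\gamma M-1 .
\]

**Proof:** Let \(u_{n+1}=1+\gamma(\sup\bar V^n)^+\). Write \(\bar u_n\ge1\) for the average of \(u_1,\dots,u_n\), and let \(A_n=\max_{i\le n}\bar u_i\). Here \(\bar f_n^z=\bar u_n\rho\) and \(B_n=1+\max_{i\le n}u_i\). Proposition 3.1 gives, for large \(n\),
\[
|u_{n+1}-1-\gamma M_n\bar u_n|\le n^{-c}B_n. \tag{11}
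\]
Since \(M_n\le L_n\), maximizing over time yields \(B_n\le O(A_n\log^dn)+B_n/2\). The right side of (11) is therefore \(o(A_n)\).

Fix \(1<\Theta<\gamma M\). Whenever \(u_{n+1}\ge\Theta\bar u_n\), we have
\[
\bar u_{n+1}\ge\Big(1+\frac{\Theta-1}{n+1}\Big)\bar u_n. \tag{12}
\]
If \(A_n\) were bounded, (11) would give (12) for all large \(n\), which is impossible. So there are arbitrarily large \(n\) with \(\bar u_n=A_n\). At such a time, (11) gives (12), and hence \(\bar u_{n+1}=A_{n+1}\). By induction, (12) holds from then on, and \(\liminf\bar u_n/n^{\Theta-1}>0\).

Finally, Proposition 3.1 gives \(\int\bar V^n=(\int\rho+o(1))\bar u_n\). Here \(\int\rho>0\) because \(M>0\). \(\square\)

For example, take the squared exponential prior, and let the system survive exactly when \(0\le x_1<1/2\). Statement 4 of Proposition 2.1 gives the classical Gibbs overshoot,
\[
G_n\rho(he_1/2)\to\frac12+\frac1\pi\int_0^\pi\frac{\sin t}t\,dt\approx1.0895 .
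\]
Even this elementary problem diverges a.s. for every \(\gamma\ge0.92\). The worst case is as follows.

**Theorem 4.2.** Suppose that sampling is uniform.

1. For a power-law prior, there is one survival problem in which, for each \(\gamma\in(\gamma^*,1)\), a.s. \(\|\bar V^n\|=n^{\gamma/\gamma^*-1+o(1)}\). No problem has a larger exponent.
2. There is one survival problem with continuous \(\rho\) in which, for each squared exponential prior and each \(\gamma\in(0,1)\), a.s. \(\int\bar V^n\) grows faster than every power of \(n\).

The second problem has transitions that are continuous in total variation. Thus Theorem 4.1(2) fails for the squared exponential prior at every discount factor.

**Proof:** For the first statement, the upper bound is Proposition 3.2. The balls of radius \(j^{-3}\) around \(e_1/j\), for \(j\ge4\), are disjoint. On the \(j\)th ball, set \(\rho(x)=1\{K(j^4(x-e_1/j))>0\}\), and set \(\rho=0\) elsewhere. With \(h=h(n)\) and \(j=\lfloor h^{-1/4}\rfloor\), we have \(j^4h\to1\). Hence \(\rho(e_1/j+hu)\to1\{K(u)>0\}\) whenever \(K(u)\ne0\). Dominated convergence gives \(G_n\rho(e_1/j)\to\kappa_+\), and Proposition 4.1 applies.

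For the second statement, we adapt the classical construction of divergent Fourier series (Zygmund, 1959, ch. VIII). Let \(\varphi_j(t)=\sin(2\pi j^4(t-1/j))\) on \([1/j,1/j+j^{-3}]\), and zero elsewhere. The function
\[
\rho(x)=\frac12+\frac12\sum_{j\ge4}\frac{\varphi_j(x_1)}{\sqrt{\log j}}
\]
is continuous and takes values in \([0,1]\). Again let \(j=\lfloor h^{-1/4}\rfloor\). If \(|N-1/h|\le2\), then \(|N-j^4|\lesssim j^3\). Consequently, \(\mathcal D_N(u)=\sin(2\pi j^4u)/(\pi u)+O(j^3)\) for \(0<u\le j^{-3}\), and
\[
\Pi_N\varphi_j(1/j)=\int_0^j\frac{\sin^2(2\pi t)}{\pi t}\,dt+O(1)=\frac{\log j}{2\pi}+O(1).
\]
For \(i\ne j\), the support of \(\varphi_i\) is at distance at least \(|i-j|/(2ij)\) from \(1/j\). Since \(|\mathcal D_N(u)|\le1/(2|u|)\) for \(|u|\le1/2\), these terms contribute at most
\[
\sum_{i\ne j}\frac{j}{i^2|i-j|}=O(1).
\]
Thus \(M_n\ge(1-o(1))\sqrt{\log j}/(4\pi)\to\infty\), and Proposition 4.1 applies with \(M=\infty\). \(\square\)

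## 5 Size of the critical discount factor

We now evaluate \(\gamma^*\) for power-law priors. The first statement below is the classical positivity criterion for Linnik densities (Linnik, 1953).

**Proposition 5.1.** For a power-law prior, \(\gamma^*=1\) if and only if \(s\le2\), which requires \(d=1\). Moreover, for every \(y>0\),
\[
\kappa\ge\frac{2\pi\,|\Gamma(d/2+iy)|}{s\,\Gamma(d/2)\,|\Gamma(iy)|\sinh(2\pi y/s)}. \tag{13}
\]

**Proof:** If \(s\le2\), then \((1+|\xi|^s)^{-1}=\int_0^\infty e^{-t}e^{-t|\xi|^s}dt\) is a mixture of stable characteristic functions, so \(K\ge0\). If \(s>2\), then \(\int(1-\cos2\pi tu_1)K(u)\,du=o(t^2)\) as \(t\to0\). Were \(K\) nonnegative, Fatou's lemma would give \(\int u_1^2K(u)\,du=0\), contradicting \(\int K=1\).

For \(0<\operatorname{Re}w<d\), Parseval's identity for the Riesz kernel \(|u|^{-w}\) gives
\[
\int K(u)|u|^{-w}du=\pi^w\,\frac{2\pi\,\Gamma((d-w)/2)}{s\,\Gamma(d/2)\,\Gamma(w/2)\sin(\pi w/s)} .
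\]
Letting \(w\to2iy\) and taking absolute values proves (13). \(\square\)

Two cases have simple closed forms. When \((d,s)=(1,4)\), \(K\) is a dilation of the spline kernel \(\frac12e^{-|t|}(\cos t+\sin|t|)\) of Silverman (1984). When \((d,s)=(3,4)\), its radial mass density is a dilation of \(2te^{-t}\sin t\). Summing the positive lobes gives, respectively,
\[
\kappa_+=1+\frac{e^{-3\pi/4}}{\sqrt2\,(1-e^{-\pi})},\qquad
\kappa_+=\sum_{j\ge0}(1+j\pi)e^{-j\pi}.
\]
When \((d,s)=(10,15)\), we use (13) with \(y=75/(2\pi)\) and \(|\Gamma(5+iy)/\Gamma(iy)|\ge y^5\) to obtain \(\kappa>56\). Table 1 collects the results.

| Prior | Dimension | \(\gamma^*\) |
|---|---|---|
| Hierarchical | any | 1 |
| Exponential (Matérn-1/2) | 1 | 1 |
| Matérn-3/2 | 1 | 0.9345 |
| Exponential (Matérn-1/2) | 3 | 0.8379 |
| Matérn-5/2 | 10 | below 0.04 |
| Squared exponential (uniform sampling) | any | 0 |

Table 1: Critical discount factors for several priors.

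## 6 Conclusion

We have found the discount factor at which ADP with correlated Gaussian beliefs loses stability on a torus. It is the reciprocal of the positive mass of the limiting equivalent kernel. For power-law priors, it cannot be raised by tuning the noise, variance or length scale, or by any exploration policy in our class. The squared exponential prior has no safe discount factor under uniform sampling. The hierarchical prior is safe at all of them, which gives a reason to prefer aggregation apart from its computational advantages.

Our results are asymptotic and worst-case, and the constructions for small \(\gamma\) may take an extremely long time to show any growth. We have not determined what happens at \(\gamma=\gamma^*\). For power-law priors with \(1/\kappa\le\gamma<\gamma^*\), the estimates are bounded, but we have proved consistency only when transitions are continuous in total variation. Domains with boundaries and deterministic exploration rules, including the unperturbed knowledge gradient policy, also remain open.

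## References

Baird, L. (1995). Residual algorithms: reinforcement learning with function approximation. *Proceedings of ICML*, 30–37.

Bloor, M., Mowbray, M., Tsay, C. & del Rio Chanona, E. A. (2026). Heteroscedastic Gaussian process Q-learning for sample efficient experimentation. arXiv:2611.21249.

Blumenthal, R. M. & Getoor, R. K. (1960). Some theorems on stable processes. *Transactions of the AMS* 95, 263–273.

Boyan, J. A. & Moore, A. W. (1995). Generalization in reinforcement learning: safely approximating the value function. *Advances in Neural Information Processing Systems* 7.

Chen, Y. & Ryzhov, I. O. (2020). Consistency analysis of sequential learning under approximate Bayesian inference. *Operations Research* 68(1), 295–307.

Chowdhary, G., Liu, M., Grande, R., Walsh, T., How, J. & Carin, L. (2014). Off-policy reinforcement learning with Gaussian processes. *IEEE/CAA Journal of Automatica Sinica* 1(3), 227–238.

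Dearden, R., Friedman, N. & Russell, S. (1998). Bayesian Q-learning. *Proceedings of AAAI*, 761–768.

Engel, Y., Mannor, S. & Meir, R. (2005). Reinforcement learning with Gaussian processes. *Proceedings of ICML*, 201–208.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3(1), 100–118.

George, A., Powell, W. B. & Kulkarni, S. R. (2008). Value function approximation using multiple aggregation for multiattribute resource management. *Journal of Machine Learning Research* 9, 2079–2111.

Gordon, G. J. (1995). Stable function approximation in dynamic programming. *Proceedings of ICML*, 261–268.

Linnik, Yu. V. (1953). Linear forms and statistical criteria, I and II. *Ukrainskii Matematicheskii Zhurnal* 5.

Maran, D., Metelli, A. M., Papini, M. & Restelli, M. (2024). Projection by convolution: optimal sample complexity for reinforcement learning in continuous-space MDPs. *Proceedings of COLT*; arXiv:2405.06363.

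Maran, D. & Szepesvári, C. (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

Ormoneit, D. & Sen, Ś. (2002). Kernel-based reinforcement learning. *Machine Learning* 49, 161–178.

Powell, W. B. (2011). *Approximate Dynamic Programming*, 2nd ed. Wiley.

Rasmussen, C. E. & Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

Ryzhov, I. O., Mes, M. R. K., Powell, W. B. & van den Berg, G. A. (2015). Bayesian exploration for approximate dynamic programming. Manuscript of July 22, 2015, whose numbering we follow. Revised version in *Operations Research* 67(1), 198–214 (2019).

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Annals of Statistics* 12(3), 898–916.

Sollich, P. & Williams, C. K. I. (2005). Using the equivalent kernel to understand Gaussian process regression. *Advances in Neural Information Processing Systems* 17.

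Thrun, S. & Schwartz, A. (1993). Issues in using function approximation for reinforcement learning. *Proceedings of the Connectionist Models Summer School*.

Tsitsiklis, J. N. & Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning* 22, 59–94.

Yang, Y., Bhattacharya, A. & Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.

Yeh, S.-Y., Chang, F.-C., Yueh, C.-W., Wu, P.-Y., Bernacchia, A. & Vakili, S. (2023). Sample complexity of kernel-based Q-learning. arXiv:2302.00727.

Zygmund, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge University Press.
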